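# Approximating Minimum Feedback Sets in Directed Graphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted feedback vertex set (FVS) and feedback edge set (FES) problems in directed graphs, and their generalizations SUBSET-FVS and SUBSET-FES, in which only the cycles meeting a given set $X$ must be intersected. For all four problems we give a randomized algorithm that runs in expected time $m^{1+o(1)}$ on graphs with $m$ edges. If all weights are at least 1, it finds with high probability a feedback set of weight $O(\tau^*\log K\log\log K)$. Here $\tau^*$ is the fractional optimum, $K=\max\{4,\min\{|X|,\sigma\}\}$, and $\sigma$ is a separation number that never exceeds the integral optimum. This strengthens the theorem of Even, Naor, Schieber and Sudan in two ways. First, their approximation factors are attained in almost-linear time. Second, the parameter $\tau^*$ in their factor is replaced by $\sigma$, which may be far smaller. For example, the factor for unweighted FVS in graphs of directed treewidth at most $d$, $d\ge4$, is $O(\log d\log\log d)$. As a function of the number of vertices alone, the factor remains $O(\log n\log\log n)$.

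## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges. In the FVS problem the vertices carry weights, and we seek a lightest set of vertices whose removal leaves no directed cycle. The FES problem asks the same question for edges. In SUBSET-FVS and SUBSET-FES we are also given a set $X$ of *special* vertices and edges. A cycle is *interesting* if it meets $X$, and only the interesting cycles have to be destroyed. We denote by $\tau^*$ the optimum of the natural covering linear program.

Leighton and Rao [14] obtained a factor of $O(\log^2n)$ for FES by recursing on balanced cuts. Seymour [18] bounded the integrality gap of unweighted FVS by $O(\log\tau^*\log\log\tau^*)$. Even, Naor, Schieber and Sudan [8] made this bound algorithmic and extended it to the four weighted problems. Their factor is $O(\min\{\log\tau^*\log\log\tau^*,\log n\log\log n\})$. They also gave a factor of $O(\log^2|X|)$, which Even, Naor, Rao and Schieber [7] improved to $O(\log|X|\log\log|X|)$.

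These algorithms start from an approximate fractional solution, and this is expensive to compute. The method of [8] uses $O(n^2\log^2n)$ matrix multiplications. The linear program is dual to a multi-commodity flow problem, and later flow algorithms take time $\widetilde O(mn)$ [15] or $|X|\,m^{1+o(1)}$ (see [6]). For FVS and FES both bounds are quadratic even in sparse graphs. Recursing on a fast algorithm for directed sparse cuts, such as that of Lau, Tung and Wang [13], avoids the linear program. However, it multiplies their $O(\sqrt{\log n})$ factor by the depth of the recursion. We know of no earlier algorithm that attains the factor of [8] in almost-linear time.

Our algorithm never computes a fractional feedback set. It maintains an integral feedback set $F$ and tries to lower its weight by a constant factor. To do so it partitions the graph recursively, measuring each part by the weight of $F$ in it. A part is left alone only when a test indicates that the optimal fractional solution is expensive there. The test uses $m^{o(1)}$ single-commodity flow computations, and its output is accurate to within a doubly logarithmic factor.

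Several ingredients come from earlier work. Charging a cut to the logarithm of the decrease in size is Seymour's idea [18]. Bansal, Jambulapati and Saranurak [1], building on [2], use such a charge with a metric that is recomputed in every part. They obtain, in polynomial time, expander decompositions of undirected graphs with overhead $\log^{1+o(1)}n$; this is the closest precedent for our recursion. Decomposing with respect to the previous edge set is as in the hierarchy of Pătraşcu and Thorup [16]. The test is in the spirit of the cut-matching game [12], and of its variant with few rounds and many commodities [10]. We also use multiplicative weights [17] and the random-order rounding of [5]. Removing small separators until each part holds little of a known solution is familiar from undirected approximation schemes [9].

In summary, for weights that are at least 1, we obtain the following results.

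1. A randomized algorithm for the four problems that runs in expected time $m^{1+o(1)}$ and attains, with high probability, the approximation factors of [8] and [7] quoted above (§3).
2. A sharper guarantee for the same algorithm, namely weight $O(\tau^*\log K\log\log K)$, where $K=\max\{4,\min\{|X|,\sigma\}\}$ and $\sigma$ is defined in §2. For the unweighted vertex problems, $\sigma$ exceeds the directed treewidth by at most one (§2, §3).
3. The flow-based test on which both results rest (§4, §5).

We do not improve the worst-case factor in terms of $n$. Unlike the algorithm of [8], ours is randomized.

## 2 The problems, reductions and tools

Logarithms are to base 2. The input graph has no parallel edges and no isolated vertices. All weights are at least 1, and arithmetic on them takes unit time. In FVS and FES we take $X=V$. For a function $a$ on a finite set, $a(P)$ denotes its sum over $P$, and $|a|$ denotes its total sum.

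A *feedback set* intersects every interesting cycle. A *fractional feedback set* assigns values $x(\cdot)\in[0,1]$ to the weighted elements so that every interesting cycle receives a total of at least 1. The minimum of $\sum w\cdot x$ is $\tau^*$.

The *separation number* $\sigma$ is the least number with the following property. For every measure $\mu:V\to\mathbb R_{\ge0}$ there is a set $Z$ of weight at most $\sigma$ such that every strongly connected component of $G-Z$ that contains an interesting cycle has measure at most $|\mu|/2$. The set $Z$ consists of vertices in the vertex problems and of edges in the edge problems.

**Proposition 1.** *(i) Every feedback set has weight at least $\sigma$. (ii) In the vertex problems, if the weights are at most $\Delta$ and $G$ has directed treewidth $d$, then $\sigma\le(d+1)\Delta$.*

*Proof.* For (i), take $Z$ to be the feedback set. For (ii), suppose that for some $\mu$ every set $Z$ of at most $d+1$ vertices leaves a strongly connected component $C(Z)$ of measure greater than $|\mu|/2$. This component is unique, and $Z'\subseteq Z$ implies $C(Z)\subseteq C(Z')$. Such a function $C$ is called a haven of order $d+2$. By [11], its existence forces directed treewidth at least $d+1$, a contradiction. ∎

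It suffices to treat SUBSET-FES with $X\subseteq E$ and with infinite weights allowed. Indeed, replace each vertex $v$ by an edge $v^-\to v^+$, and each edge $u\to v$ by $u^+\to v^-$. A new edge is special if the element it replaces is special. It inherits the weight of that element, or gets weight $\infty$ if that element could not be removed.

This reduction preserves cycles, $|X|$, and integral and fractional solutions. It does not increase $\sigma$. To see this, give $v$ the measure $\mu(v^-)+\mu(v^+)$ and choose $Z$ in the original graph. After removing the edges that replace $Z$, every strongly connected component with an interesting cycle projects into such a component of $G-Z$.

We use two known tools.

**(T1)** In an $m$-edge graph with integral demands and capacities bounded by $U$ and integral costs bounded by $C$, an integral minimum-cost flow can be computed in time $m^{1+o(1)}\log U\log C$ [4]. Optimal dual potentials are given by shortest path distances in the residual graph, which take expected near-linear time [3]. Maximum flows and minimum cuts are special cases.

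**(T2)** Suppose that the supply of an integral flow is divided into $s$ batches, each located at one vertex. Using dynamic trees [19], one can compute in near-linear time how much each batch delivers to each vertex in some decomposition of the flow into paths and cycles. At most $s+m+n$ of these amounts are nonzero, since each extracted path exhausts a batch, an edge or a sink.

## 3 Approximating the weighted SUBSET-FES problem

In this section we prove the main theorem, assuming the test that is constructed in Sections 4 and 5.

**Theorem 2.** *Consider an instance of* FVS, FES, SUBSET-FVS *or* SUBSET-FES *with weights at least 1, and let $K=\max\{4,\min\{|X|,\sigma\}\}$. There is a randomized algorithm that runs in expected time $m^{1+o(1)}$ and always returns a feedback set. With probability at least $1-1/m$, the weight of this set is $O(\tau^*\log K\log\log K)$. The algorithm does not need to know $\sigma$.*

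**Corollary 3.** *The bound of Theorem 2 remains valid with $K$ replaced by $\max\{4,\min\{\tau^*,n,|X|\}\}$. In the vertex problems with weights in $[1,\Delta]$ and directed treewidth $d$, it remains valid with $K$ replaced by $\max\{4,(d+1)\Delta\}$.*

*Proof.* If $K>4$, then Proposition 1(i) and Theorem 2 give $K\le\sigma=O(\tau^*\sqrt K)$, and so $K=O((\tau^*)^2)$. Also $|X|\le n+n^2$. The second claim follows from Proposition 1(ii). ∎

### 3.1 Modifying the weights

We truncate the weights in a manner similar to [8]. Assume that there is an interesting cycle, since otherwise the empty set is returned. Let $\theta$ be the least value for which the edges of weight at most $\theta$ form a feedback set, and call this set $F_0$. It is found by binary search, computing strongly connected components at each step. Some interesting cycle has only edges of weight at least $\theta$, so $\tau^*\ge\theta$. Define

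$$\rho=\max\{1,\theta/m\},\qquad w'(e)=\min\{\lceil w(e)/\rho\rceil,\ m^2+1\}.$$

Then $w'(F_0)\le m^2$. Every set $F$ with $w'(F)\le m^2$ satisfies $w(F)\le\rho\,w'(F)$. Since $w'\le2w$, the separation number at most doubles.

Let $x$ be an optimal fractional solution for $w$. If $\rho=1$ then $\rho|x|\le\tau^*$ because $w\ge1$. Otherwise $\rho|x|\le\theta\le\tau^*$. In both cases $\rho\sum_e w'(e)x(e)\le2\tau^*$.

Our algorithm starts from $F_0$ and never increases the weight. We may therefore assume that the weights are integers in $[1,m^2+1]$ and that a feedback set of weight at most $m^2$ is known.

### 3.2 The algorithm

Let $F$ be the current feedback set and let $W=w(F)$. Define $\mu(v)$ to be the total weight of the edges of $F$ whose tail is $v$. Thus $|\mu|=W$. For $P\subseteq V$, the edges of $F$ inside $P$ form a feedback set of $G[P]$ of weight at most $\mu(P)$.

Fix $P$ with $T=\mu(P)>0$, and a positive integer $\kappa$. The *cut* of an ordered partition of $P$ is the set of edges that lead from a part to a later part. A cycle of $G[P]$ that avoids the cut lies within one part.

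A *$b$-split* of $P$ is an ordered partition in which some parts are designated as *light*, subject to two conditions:

- Every light part has measure at most $T/b$.
- The cut has weight at most $6M\log b/\kappa$, where $M$ is the total measure of the light parts.

We call $M$ the *mass* of the split.

For edge lengths $x\ge0$, let $\mathrm{vol}(x,P)$ be the sum of $w(e)x(e)$ over the edges of $G[P]$. Let $D_x(u,v)$ be the minimum of 1 and the length of a shortest walk in $G$ from $u$ to $v$ that uses a special edge. We say that $x$ *spreads* $P$ if

$$\sum_{u,v\in P}\mu(u)\mu(v)D_x(u,v)\ge T^2/4.$$

**Proposition 4.** *Every fractional feedback set spreads $P$. There is also a length function $x$ that spreads $P$ and has $\mathrm{vol}(x,P)\le\sigma$.*

*Proof.* Call the ordered pair $(u,v)$ close if $D_x(u,v)+D_x(v,u)<1$. By symmetry, the pairs that are not close contribute at least half of their product measure to the sum. A close pair lies on a closed walk of length less than 1 through a special edge, and such a walk contains an interesting cycle. Hence a fractional feedback set has no close pairs.

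Now apply the definition of $\sigma$ to the restriction of $\mu$ to $P$, and let $x$ be the indicator of the resulting set $Z$. A close pair lies in a single strongly connected component of $G-Z$ that contains an interesting cycle. Each such component has measure at most $T/2$, so the close pairs have product measure at most $T^2/2$. ∎

The next lemma describes the test. It is proved in Section 4.

**Lemma 5.** *Suppose that $G[P]$ contains a special edge, $T=\mu(P)>0$, and $\kappa\le m^{O(1)}$. Let $k$ be the smaller of the number of special edges in $G[P]$ and the number of vertices of positive measure in $P$. The procedure* test$(P,\kappa)$ *returns one of the following:*

*(a) a feedback set of $G[P]$ of weight less than $0.9\,T$;*

*(b) a $b$-split of $P$ with $2\le b\le100k$ and mass at least $T/(200\log(100k))$;*

*(c) the answer "keep".*

*There is an absolute constant $c_0$ such that, if some $x$ spreads $P$ and satisfies*

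$$T\ge c_0\,\kappa\,\log\log(4k)\cdot\mathrm{vol}(x,P),\tag{1}$$

*then (c) has probability at most $m^{-c_1}$. Here $c_1$ is any prescribed constant. The expected running time is $m^{o(1)}$ times the size of $G[P]$.*

The procedure *improve*, depicted in Figure 1, has two parameters $t$ and $L$. By induction it always returns a feedback set of $G[P]$.

```
improve(P)
    if G[P] has no special edge then return the empty set
    if μ(P) < t then return the edges of F inside P
    y ← log(μ(P)/t);   κ ← 1800·⌈L + y²/L⌉
    run test(P, κ)
      (a) return the feedback set found
      (b) return the cut, together with improve(P') for every part P'
      (c) return the edges of F inside P
```

**Fig. 1.** Improving a feedback set.

A *round* runs *improve*$(V)$ once for each of the following settings, and selects the lightest result $F'$.

- **Setting I:** $t=W/(100|X|)$ and $L=\lceil\log(100|X|)\rceil$.
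- **Setting II:** $t=1$, for each $L=2,\dots,\lceil2\log m\rceil+2$.

If $w(F')\le0.96\,W$, we replace $F$ by $F'$ and start another round. Otherwise we output $F$.

### 3.3 The approximation factor and the running time

Call an answer "keep" *justified* if no $x$ that spreads $P$ satisfies (1).

**Lemma 6.** *If all answers "keep" in a round are justified, then $w(F')\le0.92\,W+O(\tau^*\log K\log\log K)$.*

*Proof.* The output of *improve*$(V)$ consists of the cuts and of the sets returned at the leaves of the recursion. The leaves are pairwise disjoint.

*The cuts.* Pay for a $b$-split by charging $6\mu(v)\log b/\kappa$ to each vertex $v$ in a light part. Fix $v$ with $\mu(v)>0$. Let $(y_j,b_j,\kappa_j)$, $j=1,\dots,r$, be the parameters of the successive splits in which $v$ is charged. For $j<r$ we have $\log b_j\le y_j-y_{j+1}$, and all $y_j$ are nonnegative. Hence

$$\sum_{j<r}\frac{\log b_j}{\kappa_j}\le\frac1{1800}\int_0^\infty\frac{dy}{L+y^2/L}=\frac{\pi/2}{1800}.$$

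Consider the last split. In Setting I, $\log b_r\le\log(100|X|)\le L$. In Setting II, the light part containing $v$ has measure at least 1, so $\log b_r\le y_r\le L+y_r^2/L$. In both cases $\log b_r/\kappa_r\le1/1800$. The cuts therefore weigh at most $6(\pi/2+1)W/1800\le W/100$.

*Leaves with $\mu(P)<t$.* In Setting I, at most $|X|$ leaves contain a special edge, so these leaves contribute at most $W/100$. In Setting II they have measure zero and contribute nothing.

*Leaves of type (a).* These contribute at most $0.9\,W$.

*Leaves of type (c).* Let $x^*$ be an optimal fractional solution. By Proposition 4, each such leaf contributes at most

$$\mu(P)<c_0\,\kappa\log\log(4k)\cdot\mathrm{vol}(x^*,P).$$

The volumes sum to at most $\tau^*$. It remains to find one setting in which $\kappa\log\log(4k)=O(\log K\log\log K)$ at all these leaves.

If $|X|\le\sigma$, take Setting I. There $y\le L=O(\log K)$ and $k\le|X|\le K$, which gives the bound.

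Otherwise take Setting II with $L=\lceil\log K\rceil$. This value is tried, because $\sigma\le m^2$. Since $\mu$ is integral, $k\le\mu(P)=2^y$. The second part of Proposition 4 shows that a leaf of type (c) satisfies

$$2^y<c_0\,\kappa\log(y+2)\,\sigma=O\big(L\,2^L(1+y^2)\log(y+2)\big)=O(2^{2L+y/2}).$$

Thus $y=O(L)$. It follows that $\kappa=O(L)$ and $\log\log(4k)=O(\log L)$, as required. ∎

*Proof of Theorem 2.* Since $1\le W\le m^2$, there are $O(\log m)$ rounds, each with $O(\log m)$ settings. A light part of a split has measure at most $T/2$, and every other part has measure at most $T-M\le(1-\Omega(1/\log m))T$. The recursion therefore has depth $O(\log^2m)$. The sets at any one depth are disjoint, so Lemma 5 gives expected time $m^{1+o(1)}$.

There are $O(m\log^4m)$ tests. For a suitable $c_1$, all answers "keep" are justified with probability at least $1-1/m$. In that case Lemma 6, applied to the last round, gives

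$$0.96\,W<0.92\,W+O(\tau^*\log K\log\log K).$$

The theorem follows. ∎

## 4 Testing a subgraph

This section proves Lemma 5. All flows are in $G[P]$ or in a network built from it, and $\mu$ is restricted to $P$. Define

$$\nu_0=\lceil\log(50k)\rceil,\qquad N=2^{\nu_0}\le100k,\qquad\delta=\frac1{200\nu_0}.$$

We multiply $w$ and $\mu$ by $N$. This does not affect the conclusions of the lemma, and it makes $T/N$ an integer.

### 4.1 Overview

We first try to route $\mu$ to itself along walks that use special edges. If this fails, a minimum cut gives outcome (a). Otherwise we divide the flow among $N$ *labels*, each holding a small part of $\mu$.

We then repeatedly discard all but a random $1/b$ fraction of the labels. Each surviving label is multiplied by $b$ and routed into the space that was freed. If the routing is not possible, we find a $b$-split. If it is always possible, then one label remains, and on average it has reached most of $\mu$ along short paths. A spreading length function of small volume makes this unlikely to happen every time.

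Each stage contributes $O(\kappa)$ to the expected congestion, regardless of $b$, and costs $b^{O(1)}\log m$ flow computations. We can therefore afford values of $b$ large enough that $O(\log\log(4k))$ stages suffice.

### 4.2 The initial labels

Build a network from two copies of $G[P]$, called the first and second layers. For every special edge $u\to v$, add a *switching* arc from the first copy of $u$ to the second copy of $v$. Each of the at most three copies of an edge $e$ has capacity $w(e)$. For every $v\in P$, add an arc from a source to the first copy of $v$ and an arc from the second copy of $v$ to a sink, both of capacity $\mu(v)$. Compute a maximum flow.

Suppose that its value is less than $0.9\,T$, and take a minimum cut. Select every edge of $G[P]$ that has a copy in the cut. Also, whenever the source arc or the sink arc of $v$ is in the cut, select the edges of $F$ inside $P$ with tail $v$. The selected edges weigh less than $0.9\,T$.

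They form a feedback set of $G[P]$. Indeed, an interesting cycle contains an edge of $F$, say with tail $v$. Going around the cycle from $v$, and switching layers at a special edge, gives a path from the source to the sink. This path meets the cut, so some edge of the cycle was selected. This is outcome (a).

Suppose now that the value is at least $0.9\,T$. View the flow as a collection of unit paths, ignoring cycles. If $k$ is the number of special edges, let the *key* of a path be its switching arc. Otherwise let its key be its source arc. There are at most $k$ keys.

Divide the paths of each key into bundles of exactly $T/N$ paths, and discard the remainders. At most $kT/N\le T/50$ paths are discarded, so at least $0.88\,T$ remain. Add empty bundles until there are exactly $N$. These bundles are the labels.

Let $\alpha_i(v)$ and $\beta_i(v)$ be the numbers of paths of label $i$ that start and end at $v$, respectively. Then $\sum_i\alpha_i\le\mu$ and $\sum_i\beta_i\le\mu$. The measures $\alpha_i$ are used only in the analysis. The measures $\beta_i$ are computed by (T2), with the batches placed at the heads of the key arcs. When the keys are switching arcs, only the flow in the second layer has to be decomposed.

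### 4.3 Reducing the number of labels

A *state* consists of $2^\nu$ labels with nonnegative integral measures $\beta_i$ such that

$$\sum_i\beta_i\le\mu\qquad\text{and}\qquad|\beta_i|\le T/2^\nu.$$

For a set $S$ of labels, let $\beta_S=\sum_{i\in S}\beta_i$. A *routing* of a supply $a:P\to\mathbb Z_{\ge0}$ is an integral flow $f$ in $G[P]$ in which each vertex $v$ ships at most $a(v)$ units and absorbs at most $\mu(v)$ units. A unit may be absorbed where it is shipped. The *loss* of $f$ is $|a|$ minus the amount shipped.

The following lemma is proved in Section 5.

**Lemma 7.** *Consider a state with $2^\nu\ge2$ labels. Let $b=2$, or let $b$ be a power of two with $b\ge1/\delta$ and $b^5\le2^\nu$. We can compute either a $b$-split of mass at least $\delta T$, or a distribution on pairs $(S,f)$, where $S$ is a set of $2^\nu/b$ labels and $f$ is a routing of $b\beta_S$, such that for all labels $i$ and edges $e$,*

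$$\Pr[i\in S]=1/b,\qquad\mathbb E[\mathrm{loss}(f)]\le6\delta T,\qquad\mathbb E[f(e)]\le10\kappa w(e).$$

*This takes $b^{O(1)}\log m$ applications of (T1), with polynomially bounded data. The expected additional time is $(b\log m)^{O(1)}$ times the size of $G[P]$ and of the state.*

A *stage* applies Lemma 7. If no split is found, it draws $(S,f)$ and keeps only the labels in $S$. Using (T2), it replaces each remaining $\beta_i$ by the measure that $f$ delivers from the supply $b\beta_i$. The result is again a state.

A *trial*, depicted in Figure 2, performs stages until one label remains. It uses

$$s_0=\lceil\log(1/\delta)\rceil,\qquad s_1=\max\{s_0,\lceil\nu_0/s_0\rceil\}.$$

```
trial
    start from the initial labels;   ν ← ν0
    while ν > 0
        if ν < 5·s0 then s ← 1 else s ← min{s1, ⌊ν/5⌋}
        perform a stage with b = 2^s
        if a split is found then return it
        ν ← ν − s
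```

**Fig. 2.** One trial.

The procedure *test* runs $O(\log m)$ independent trials. It returns the first split found, and answers "keep" if there is none.

Let $J\le\nu_0$ be the number of stages in a complete trial. At most $\nu_0/s_1\le s_0$ stages have $s=s_1$. A stage with $s=\lfloor\nu/5\rfloor$ multiplies $\nu$ by at most $0.9$, so there are $O(\log\nu_0)$ of these. Fewer than $5s_0$ stages have $s=1$. Hence

$$J=O(\log\log(4k)),\qquad b\le2^{s_1}=(4k)^{O(1/\log\log(4k))}=m^{o(1)}.$$

Each stage adds at most the size of $G[P]$ to the number of nonzero values $\beta_i(v)$. This proves the time bound in Lemma 5. Any split found has the parameters required in (b), since $b\le N\le100k$. The next lemma completes the proof of Lemma 5.

**Lemma 8.** *If $x$ spreads $P$ and $T\ge260\,\kappa J\cdot\mathrm{vol}(x,P)$, then a trial finds a split with probability at least $1/20$.*

*Proof.* Write $\mathrm{vol}=\mathrm{vol}(x,P)$. For each initial label $i$, define

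$$\gamma_i(v)=\frac NT\sum_u\alpha_i(u)\big(1-D_x(u,v)\big).$$

These functions stay fixed during the trial. They take values in $[0,1]$ and satisfy

$$\gamma_i(v')\ge\gamma_i(v)-x(e)\quad\text{for every edge }e=v\to v'.\tag{2}$$

Since $\sum_i\alpha_i\le\mu$ and $x$ spreads $P$,

$$\frac1N\sum_i\sum_v\mu(v)\gamma_i(v)\le\frac34T.\tag{3}$$

For a state, let $Y=\sum_i\sum_v\beta_i(v)\gamma_i(v)$, where $i$ ranges over the surviving labels. Always $Y\le T$. Once a split is found, we keep $Y$ unchanged for the remaining stages.

*The initial value.* Let $p$ and $q$ be paths of the same nonempty label $i$. Follow $p$ up to and including their common key, and then follow $q$. This gives a walk in $G[P]$ from the start of $p$ to the end of $q$ that uses a special edge. Averaged over all pairs $p,q$, its length equals the average length of a path of the label. Therefore $\sum_v\beta_i(v)\gamma_i(v)$ is at least $T/N$ minus the total length of the paths of label $i$. All paths together use an edge $e$ at most $3w(e)$ times. Hence initially $Y\ge0.88\,T-3\,\mathrm{vol}$.

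*One stage.* If $(S,f)$ is drawn, then by (2) the new value satisfies

$$Y'\ge b\sum_{i\in S}\sum_v\beta_i(v)\gamma_i(v)-\mathrm{loss}(f)-\sum_ex(e)f(e).$$

By Lemma 7, the conditional expectation of $Y'$ is at least $Y-6\delta T-10\kappa\,\mathrm{vol}$. Since $6\delta J\le0.03$, the final value satisfies

$$\mathbb E[Y]\ge0.85\,T-13\kappa J\,\mathrm{vol}\ge0.8\,T.$$

*The final value.* The probability that the trial finds no split and ends with label $i$ is at most the product of the numbers $1/b$, which is $1/N$. In this event $Y\le\sum_v\mu(v)\gamma_i(v)$. By (3),

$$\mathbb E[Y]\le0.75\,T+T\cdot\Pr[\text{a split is found}].$$

Comparing the two bounds proves the lemma. ∎

## 5 Computing a stage

In this section we prove Lemma 7. Let $c(e)=\kappa w(e)$.

### 5.1 The case $b=2$

Divide the labels into two equal halves. For each half $S$, compute a routing of $2\beta_S$ of minimum loss subject to the capacities $c$. If both losses are at most $\delta T$, the uniform distribution on the two halves is as required.

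Otherwise, for one of the halves, a minimum cut gives a set $A\subseteq P$ with

$$2\beta_S(A)-\mu(A)-c(\partial A)>\delta T,$$

where $\partial A$ is the set of edges from $A$ to $P\setminus A$. We have $2\beta_S(A)\le2\mu(A)$ and $2\beta_S(A)\le T$. Therefore

$$\min\{\mu(A),\mu(P\setminus A)\}>\delta T+\kappa w(\partial A).$$

Thus $(A,P\setminus A)$, with a part of smaller measure designated as light, is a 2-split of mass at least $\delta T$.

### 5.2 Computing the routings

From now on $b\ge1/\delta$. Divide the labels into $b^5$ *groups* of equal size, indexed by the vectors $g\in\mathbb F_b^5$. Then $|\beta_g|\le T/b^5$ for every group.

Let $\mathcal S$ be the family of affine hyperplanes of $\mathbb F_b^5$, and let $R=|\mathcal S|\le b^6$. We identify a hyperplane with the set of labels in its groups, so it has $2^\nu/b$ labels. A uniformly random $S\in\mathcal S$ contains a given group with probability $1/b$. It contains two given groups with probability

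$$q=\frac{b^4-1}{b(b^5-1)}\le\frac1{b^2}.$$

Given lengths $\ell\ge0$, let $\mathrm{val}(S)$ be the minimum of $\mathrm{loss}(f)+\sum_e\ell(e)f(e)$ over the routings $f$ of $b\beta_S$ with $f\le Rc$. This is a minimum-cost flow problem, in which the unshipped supply takes a direct arc of cost 1 to the sink.

We perform $R\lceil\log m\rceil$ iterations of the multiplicative weights method. Initially $z(e)=1$ for every edge of $G[P]$. An iteration has three steps.

1. Choose lengths with $\ell(e)\ge\delta Tz(e)/(|z|\,c(e))$ and $\sum_ec(e)\ell(e)\le2\delta T$. Rounding up to multiples of $1/m^{O(1)}$ achieves this, so (T1) applies.
2. For every $S\in\mathcal S$, compute an optimal routing $f_S$. If $\mathbb E_S[\mathrm{val}(S)]>6\delta T$, stop and proceed to Subsection 5.3.
3. Let $\bar f=\mathbb E_S[f_S]$, and multiply each $z(e)$ by $2^{\bar f(e)/(Rc(e))}$.

Suppose that we never stop in Step 2. In every iteration the average loss is at most $6\delta T$, and so is $\sum_e\ell(e)\bar f(e)$. The latter gives $\sum_ez(e)\bar f(e)/c(e)\le6|z|$. Since $2^r\le1+r$ for $r\in[0,1]$, an iteration multiplies $|z|$ by at most $1+6/R$.

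Let $\lambda(e)$ be the average of $\bar f(e)/c(e)$ over all iterations. At the end,

$$\lambda(e)\lceil\log m\rceil=\log z(e)\le\log|z|\le\log m+\frac6{\ln2}\lceil\log m\rceil.$$

Hence $\lambda(e)\le10$. Choosing an iteration and a hyperplane uniformly at random gives the distribution required by Lemma 7.

### 5.3 Computing the split

Suppose that we stop in Step 2. By linear programming duality, for each $S$ there is a potential $\varphi_S:P\to[0,1]$ such that

$$\mathrm{val}(S)=\sum_v\big(b\beta_S(v)-\mu(v)\big)\varphi_S(v)-R\sum_ec(e)\xi_S(e),$$

where $\xi_S(e)=\max\{0,\varphi_S(u)-\varphi_S(v)-\ell(e)\}$ for $e=u\to v$. It is obtained from the potentials of (T1) by normalizing the sink to 0 and truncating to $[0,1]$. Define

$$\ell'(e)=\ell(e)+\sum_{S\in\mathcal S}\xi_S(e),\qquad\bar\varphi=\mathbb E_S[\varphi_S],\qquad\varphi_g=\mathbb E_S[\varphi_S\mid g\in S],\qquad h_g=\varphi_g-\bar\varphi.$$

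Every $\varphi_S$ drops by at most $\ell'(e)$ along an edge $e$. The same is then true of $\bar\varphi$ and of every $\varphi_g$.

Averaging the formula for $\mathrm{val}(S)$ gives

$$\mathbb E_S[\mathrm{val}(S)]=\sum_g\sum_v\beta_g(v)\varphi_g(v)-\sum_v\mu(v)\bar\varphi(v)-\sum_ec(e)\big(\ell'(e)-\ell(e)\big).$$

The left side exceeds $6\delta T$. Using $\sum_g\beta_g\le\mu$ and $\sum_ec(e)\ell(e)\le2\delta T$, we obtain

$$\sum_g\sum_v\beta_g(v)h_g(v)\ge4\delta T+\sum_ec(e)\ell'(e).\tag{4}$$

The next lemma shows that at any vertex only a few of the functions $h_g$ are large.

**Lemma 9.** *For every $v\in P$, $\sum_gh_g(v)^2\le b$.*

*Proof.* Write $h_g$ for $h_g(v)$, and let $I_g$ be the indicator of the event $g\in S$. Then $h_g=b\,\mathrm{Cov}(I_g,\varphi_S(v))$. Moreover,

$$\mathrm{Var}\Big(\sum_gh_gI_g\Big)=\Big(\frac1b-q\Big)\sum_gh_g^2+\Big(q-\frac1{b^2}\Big)\Big(\sum_gh_g\Big)^2\le\frac1b\sum_gh_g^2.$$

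Since $\varphi_S(v)$ has variance at most 1, the Cauchy–Schwarz inequality gives

$$\sum_gh_g^2=b\,\mathrm{Cov}\Big(\sum_gh_gI_g,\ \varphi_S(v)\Big)\le\Big(b\sum_gh_g^2\Big)^{1/2}.$$

The claim follows. ∎

Let $B_g=\{v:h_g(v)>\delta\}$, and call the group $g$ *good* if $\mu(B_g)\le T/b$. By Lemma 9, each vertex lies in at most $b/\delta^2$ of the sets $B_g$. Hence at most $b^2/\delta^2$ groups are not good. Because $b\ge1/\delta$,

$$\sum_{g\text{ not good}}|\beta_g|\le\frac{T}{b^3\delta^2}\le\delta T.\tag{5}$$

Choose $r$ uniformly in $[0,1]$ and, independently, a uniformly random order of the good groups. Form an ordered partition of $P$ as follows.

- The first part is $\{v:\bar\varphi(v)>r\}$.
- Each good group $g$, in the chosen order, takes the unassigned vertices with $\varphi_g(v)>r+\delta$. These parts are designated as light.
- The remaining vertices form the last part.

The part of $g$ is contained in $B_g$, so its measure is at most $T/b$. Let $M$ be the total measure of the light parts, and let $C$ be the cut.

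**Lemma 10.** *With probability at least $\delta$, this partition is a $b$-split of mass at least $\delta T$.*

*Proof.* Let $g$ be good. A vertex $v$ lies in some light part whenever $\bar\varphi(v)\le r<\varphi_g(v)-\delta$. This event has probability at least $h_g(v)-\delta$. Using $\sum_g\beta_g\le\mu$, $h_g\le1$, (4) and (5), we get

$$\mathbb E[M]\ge\sum_{g\text{ good}}\sum_v\beta_g(v)\big(h_g(v)-\delta\big)\ge2\delta T+\sum_ec(e)\ell'(e).$$

Next consider an edge $e=u\to v$. It leaves the first part with probability at most $\ell'(e)$. Sort the good groups by nonincreasing $\varphi_g(u)$, and let $g$ be the $j$-th in this list. If $e$ leads from the part of $g$ to a later part, then two events occur:

- $\varphi_g(v)\le r+\delta<\varphi_g(u)$. This has probability at most $\ell'(e)$.
- In the random order, $g$ is first among the top $j$ groups of the list, since each of them would take $u$. This has probability $1/j$.

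The two events are independent. Summing over $j\le b^5$,

$$\Pr[e\in C]\le(2+5\ln b)\,\ell'(e)\le6\log b\cdot\ell'(e).$$

Consequently the random variable $Q=M-\kappa w(C)/(6\log b)$ has expectation at least $2\delta T$. Since $Q\le T$, we have $Q\ge\delta T$ with probability at least $\delta$. In this event $M\ge\delta T$ and $w(C)\le6M\log b/\kappa$. ∎

We repeat the random choice until it succeeds. The expected number of attempts is at most $1/\delta=O(\log m)$, and each takes $b^{O(1)}$ passes over $G[P]$. This completes the proof of Lemma 7, and with it the proof of Theorem 2.

**Remark.** Apart from (T1), the only factor in the running time that is not polylogarithmic is $(4k)^{O(1/\log\log(4k))}$, where $k\le|X|$. A recent preprint [20] computes minimum-cost flows in expected near-linear time. Substituting it for [4] makes the expected running time $m\log^{O(1)}m$ whenever $|X|$ is polylogarithmic in $m$. Theorem 2 does not depend on that preprint.
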